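\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{\textsc{Theorem}}
\newtheorem{proposition}{\textsc{Proposition}}
\newtheorem{lemma}{\textsc{Lemma}}
\theoremstyle{remark}
\newtheorem{remark}{\textsc{Remark}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\eff}{\operatorname{eff}}
\newcommand{\im}{\operatorname{Im}}

\title{\bf The Price of a Wrong Tail: An Exact Efficiency Law for Extrapolation with Confluent Hypergeometric Covariances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The Confluent Hypergeometric (CH) covariance class has a smoothness parameter $\nu$ and a tail parameter $\alpha$. The second was introduced to improve extrapolation, but under infill asymptotics every value of $\alpha$ predicts equally well. We ask what a wrong value costs in extrapolation, and find an exact answer. Let a long-range dependent CH field on $\R^d$ be observed on a half-space, and let kriging use another long-range dependent CH model with the same length scale. The smallest efficiency over all linear predictands is then $\cos^2(\pi\Delta)$, where $\Delta=\max\{|\nu_1-\nu_0|,|\alpha_1-\alpha_0|\}$, and it is zero when $\Delta\ge1/2$. The formula involves no limit and does not depend on the dimension. It rests on an inequality for the parameter derivatives of the confluent hypergeometric function, proved with a random continued fraction. We deduce the minimax working covariance when the parameters are uncertain, and show that an overly heavy working tail can make block kriging arbitrarily worse than ignoring the data. For all pairs of CH or Mat\'ern models, we also give necessary and sufficient conditions for a positive efficiency guarantee when the data surround a Lipschitz gap or fill a Lipschitz window of growing size.
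\end{abstract}

\section{Introduction}\label{sec:intro}

Kriging is optimal among linear predictors when the covariance function is known. In practice it is computed from a working covariance, and one needs to know which errors in that covariance matter. For the Mat\'ern class
\[
\mathcal M(h;\nu,\phi,\sigma^2)=\sigma^2\frac{2^{1-\nu}}{\Gamma(\nu)}\Big(\frac{\sqrt{2\nu}\,h}{\phi}\Big)^{\nu}\mathcal K_\nu\Big(\frac{\sqrt{2\nu}\,h}{\phi}\Big)
\]
and prediction among increasingly dense observations, only the smoothness $\nu$ matters (Stein, 1993, 1999). Ma and Bhadra (2023) mixed this class over an inverse gamma law for $\phi^2$, with shape $\alpha$ and scale $\beta^2/2$, and obtained the \emph{Confluent Hypergeometric} (CH) class
\[
C(h;\nu,\alpha,\beta,\sigma^2)=\frac{\sigma^2\Gamma(\nu+\alpha)}{\Gamma(\nu)}\,\mathcal U\Big(\alpha,1-\nu,\frac{\nu h^2}{\beta^2}\Big).
\]
Here $\mathcal U$ is the confluent hypergeometric function of the second kind. This covariance has the smoothness of the Mat\'ern, a tail of order $h^{-2\alpha}$, and length scale $\beta/\sqrt\nu$. On $\R^d$ it is long-range dependent, that is, not integrable, when $\alpha\le d/2$.

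The case for the CH class rests largely on extrapolation. In their analysis of satellite measurements of carbon dioxide, Ma and Bhadra (2023) estimated $\alpha\approx0.38$ and found a clear gain over the Mat\'ern class on a withheld band of longitudes. Their prediction theory, however, concerns interpolation, where every $\alpha$ is asymptotically efficient once $\nu$ is right. This leaves a basic question. \emph{How much efficiency is lost in extrapolation when $\alpha$ is wrong by a given amount, and how does that compare with an error in $\nu$?}

Existing results on misspecified kriging do not settle it. Stein (1990) studied the smallest efficiency over all linear predictands, which is the criterion used here, and Kirchner and Bolin (2022) characterized when it tends to one. In both papers the observations eventually determine the predictand. Tuo and Wang (2020) give error rates under a wrong smoothness, again for interpolation. Stein (1999, Chapter 3) shows that extrapolation is the more sensitive problem. The closest nonasymptotic result that we know is due to Cleveland (1971): if the ratio of the two spectral densities lies in $[a,b]$, the efficiency is at least $4ab/(a+b)^2$. That bound is zero as soon as $\nu$, or a long-range $\alpha$, is wrong by any amount.

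In this paper we compute the smallest efficiency exactly when the data fill a half-space, which for $d=1$ is the classical forecasting problem. For two long-range dependent CH models with a common length scale, it equals
\[
\cos^2\big(\pi\max\{|\nu_1-\nu_0|,\ |\alpha_1-\alpha_0|\}\big)
\]
until the maximum reaches $1/2$, and it is zero thereafter. An error in the tail therefore costs exactly as much as the same error in the smoothness, and the two costs do not accumulate.

The proof combines two classical ideas. The first is the link between prediction and weighted norms of the Riesz projection (Helson and Szeg\H{o}, 1960). Such norms are known for power weights (Gohberg and Krupnik, 1992), while for general weights they are given by an extremal problem (see Nakazi and Yamamoto, 2003). The second is the gamma continued fraction in the disordered chain of Dyson (1953). We use it to show that a ratio of CH spectral densities behaves no worse than the power laws at its two ends. A separate variational argument shows that the threshold $1/2$ persists for Lipschitz gaps and windows, and that windows require one further condition.

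Section~\ref{sec:spec} states the inequality for the CH spectral density. Section~\ref{sec:theory} contains the results on prediction. Section~\ref{sec:illus} evaluates them at the satellite estimates, and Section~\ref{sec:conc} discusses their scope. All proofs are given in the Supplementary Material that follows the references.

\section{The CH Spectral Density in the Complex Plane}\label{sec:spec}

Let $G_a$ denote a gamma variable with shape $a$ and unit scale. Mixing the Mat\'ern spectral densities shows that the CH covariance has spectral density
\begin{equation}\label{eq:F}
f(\omega)\propto F_{\nu,\alpha}\Big(\frac{\beta^2|\omega|^2}{4\nu}\Big),\qquad
F_{\nu,\alpha}(z)=\E(z+G_q)^{-p},\qquad p=\nu+\frac d2,\quad q=\nu+\alpha .
\end{equation}
One has $F_{\nu,\alpha}(z)=\mathcal U(p,p-q+1,z)$, as noted by Yarger and Bhadra (2023) for $\alpha>d/2$. By Tonelli's theorem, \eqref{eq:F} holds for every $\alpha>0$. When $\alpha\le d/2$ the density is integrable but unbounded at the origin.

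By a \emph{model} we mean a CH or Mat\'ern spectral density, and we assign $\alpha=\infty$ to the latter. Put $\bar\alpha=\min\{\alpha,d/2\}$. Regarded as a function of $r=|\omega|$, every model satisfies
\begin{equation}\label{eq:asy}
-2p\le \frac{rf'(r)}{f(r)}\le0,\qquad f(r)\sim c_\infty r^{-2\nu-d}\ \ (r\to\infty),\qquad f(r)\sim c_0r^{2\bar\alpha-d}\ \ (r\to0),
\end{equation}
with an extra factor $\log(1/r)$ in the last relation when $\alpha=d/2$. These facts follow directly from \eqref{eq:F}. An exact efficiency requires sharp control at intermediate frequencies as well, which the first theorem supplies.

\begin{theorem}[\textbf{Parameter derivatives}]\label{thm:arg}
The functions $\partial_\nu\log F_{\nu,\alpha}$ and $\partial_\alpha\log F_{\nu,\alpha}$ extend holomorphically to $\Omega=\mathbb C\setminus(-\infty,0]$, where
\begin{equation}\label{eq:key}
|\im\partial_\nu\log F_{\nu,\alpha}(z)|+|\im\partial_\alpha\log F_{\nu,\alpha}(z)|\le|\arg z| .
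\end{equation}
For any positive parameters, $\ell=\log(F_{\nu_0,\alpha_0}/F_{\nu_1,\alpha_1})$ extends holomorphically to $\Omega$, and
\[
|\im\ell|\le\pi\max\{|\nu_1-\nu_0|,|\alpha_1-\alpha_0|\}.
\]
\end{theorem}

The point of \eqref{eq:key} is that it bounds the sum of the two terms. Separate bounds would lead to the sum of the parameter errors instead of their maximum.

\begin{remark}
The proof writes both derivatives in terms of a continued fraction with independent gamma coefficients. The underlying identity in law is due to Dyson (1953) when $p=q$, and is attributed to Letac in general; see Forrester (2021, Remark 2.1). Dyson's case corresponds to $\alpha=d/2$, the boundary of long-range dependence.
\end{remark}

\section{Extrapolation Efficiency of the CH Class}\label{sec:theory}

Let $Z$ be a mean-zero stationary field on $\R^d$ with spectral density $f_0$, observed without error on a closed set $D$. Let $f_1$ be the working spectral density. Write $e_s(\omega)=e^{i\omega\cdot s}$ and $\|\psi\|_f^2=\int|\psi|^2f$. As usual, the predictand $\sum a_jZ(s_j)$ is identified with $\psi=\sum a_je_{s_j}$, and its variance is $\|\psi\|_{f_0}^2$. Let $\T$ be the space of all such finite sums, and $H_f(D)$ the closed span of $\{e_s:s\in D\}$ in $L^2(f)$. Kriging under $f_j$ is the orthogonal projection $\Pi_j$ of $L^2(f_j)$ onto $H_{f_j}(D)$. We define the \emph{guaranteed efficiency} by
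\[
\eff_D(f_1\mid f_0)=\inf_{\psi\in\T,\ \psi\ne\Pi_1\psi}\ \frac{\|\psi-\Pi_0\psi\|_{f_0}^2}{\|\psi-\Pi_1\psi\|_{f_0}^2}.
\]
The numerator is the optimal mean squared prediction error (MSPE). The denominator is the true MSPE of the working predictor, and may be infinite. Real and complex coefficients give the same infimum. For the models and regions below, Lemma~\ref{lem:supp} shows that $\Pi_1\psi\in H_{f_0}(D)$ whenever the denominator is finite, so the working predictor is indeed a function of the data.

For two models, put
\[
\Delta=\max\{|\nu_1-\nu_0|,\ |\bar\alpha_1-\bar\alpha_0|\},\qquad\text{and let}\qquad \kappa(\delta)=\cos^2\big(\pi\min\{\delta,1/2\}\big).
\]

\subsection{The Cosine Law}

Let $\HH=\{s\in\R^d:s_1\ge0\}$.

\begin{theorem}[\textbf{Efficiency from a half-space}]\label{thm:cos}
Let $d\ge1$, and let $f_0,f_1$ be models.
\begin{enumerate}
\item[(a)] If $\alpha_0,\alpha_1\le d/2$ and $\beta_0^2/\nu_0=\beta_1^2/\nu_1$, then
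\[
\eff_\HH(f_1\mid f_0)=\kappa(\Delta).
\]
\item[(b)] For arbitrary parameters, $\eff_\HH(f_1\mid f_0)=\eff_\HH(f_0\mid f_1)\le\kappa(\Delta)$. This efficiency is positive if and only if $\Delta<1/2$.
\item[(c)] For any two CH models with $\beta_0^2/\nu_0=\beta_1^2/\nu_1$,
\[
\eff_\HH(f_1\mid f_0)\ge\kappa\big(\max\{|\nu_1-\nu_0|,|\alpha_1-\alpha_0|\}\big).
\]
\end{enumerate}
\end{theorem}

Part (a) puts $\nu$ and $\alpha$ on a common scale of predictive loss. Its guarantee covers a single value of the field at any distance from the data, and every contrast or weighted average of such values. Part (b) shows that the guarantee cannot be improved by retuning $\beta_1$ or $\sigma_1^2$. It also shows that the Mat\'ern class has a positive guarantee against a CH truth of the same smoothness exactly when $\alpha_0>(d-1)/2$. This is always so on the line, and in the plane it requires $\alpha_0>1/2$.

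\subsection{Minimax Choice and Breakdown}

Suppose that $(\nu,\alpha)$ is only known to lie in a set. Write $\omega=(x,\eta)\in\R\times\R^{d-1}$. Let $\mathcal F$ be the class of all spectral densities with $\int|\log f(x,\eta)|(1+x^2)^{-1}dx<\infty$ for almost every $\eta$. These describe the stationary fields that are purely nondeterministic in the direction normal to $\HH$. They need not be isotropic or belong to any parametric family.

\begin{theorem}[\textbf{Minimax working covariance}]\label{thm:minimax}
Let $\Theta\subset(0,\infty)\times(0,d/2]$ be nonempty, with finite diameter $\rho$ in the maximum norm. Let $f_\theta$, $\theta=(\nu,\alpha)\in\Theta$, be CH models with a common length scale. Then
\[
\max_{f_1\in\mathcal F}\ \inf_{\theta\in\Theta}\ \eff_\HH(f_1\mid f_\theta)=\kappa(\rho/2).
\]
The maximum is attained by the CH model with that length scale whose parameters are the midpoints of the ranges of $\nu$ and $\alpha$ over $\Theta$.
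\end{theorem}

For example, take $d=1$ with $\nu$ and $\beta$ known. The choice $\alpha_1=1/4$ has efficiency at least $1/2$ for every predictand and every long-range tail, and no working density in $\mathcal F$ has a better guarantee. In the plane, no working density in $\mathcal F$ has a positive guarantee over all long-range tails.

A zero guarantee could in principle be caused by contrived predictands. When the working tail is too heavy, ordinary block averages already fail.

\begin{proposition}\label{prop:block}
Let $f_0,f_1$ be models with $\alpha_1\le\bar\alpha_0-1/2$. Let $A$ be a compact set of positive volume disjoint from $\HH$, and let $Z_L$ be the average of $Z$ over $LA$. The working predictor $\widehat Z_L$ based on $\HH$ satisfies
\[
\frac{\E(\widehat Z_L-Z_L)^2}{\operatorname{Var}(Z_L)}\to\infty\qquad\text{as }L\to\infty .
\]
\end{proposition}

The denominator is the MSPE of the predictor that ignores the data. The proposition applies to a planar Mat\'ern truth and a CH working model with the correct $\nu$ and $\alpha_1\le1/2$. The robustness of CH interpolation to a Mat\'ern truth (Ma and Bhadra, 2023) thus does not extend to extrapolation.

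\subsection{Bounded Gaps and Windows}

Let $U$ be a nonempty bounded open set with Lipschitz boundary, not necessarily connected. We call $D=\R^d\setminus U$ a \emph{gap design} and $D=\overline U$ a \emph{window design}.

\begin{theorem}[\textbf{Lipschitz regions}]\label{thm:lip}
Let $f_0,f_1$ be arbitrary models.
\begin{enumerate}
\item[(a)] For either design, $\limsup_{L\to\infty}\eff_{LD}(f_1\mid f_0)\le\eff_\HH(f_1\mid f_0)$.
\item[(b)] For a gap design, $\inf_{L\ge1}\eff_{LD}(f_1\mid f_0)>0$ if and only if $\Delta<1/2$.
\item[(c)] For a window design, $\inf_{L\ge1}\eff_{LD}(f_1\mid f_0)>0$ if and only if $\Delta<1/2$ and $\alpha_1>\bar\alpha_0/2$. If $\alpha_1\le\bar\alpha_0/2$, the efficiency is zero for every $L$.
\end{enumerate}
\end{theorem}

The extra condition in (c) can be seen with one observation. Let $\alpha_0,\alpha_1<d/2$. The average over a ball of large radius $R$ has variance of order $R^{-2\alpha_0}$. Its working predictor from $Z(0)$ has variance of order $R^{-4\alpha_1}$, which is far larger when $\alpha_1<\alpha_0/2$.

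\begin{remark}\label{rem:finite}
The proof of (a) applies to any closed sets $D_n$ such that every point of $\HH$ is a limit of points of $D_n$, and every compact set disjoint from $\HH$ eventually misses $D_n$. Hence $\kappa(\Delta)$ also bounds the limiting efficiency of finite designs that fill out a half-space.
\end{remark}

\begin{remark}
A gain of half a derivative is familiar for Dirichlet problems on Lipschitz domains; see Jerison and Kenig (1995) and Savar\'e (1998) for the Laplacian, and Borthagaray and Nochetto (2023) for its powers in $(0,1)$. We borrow Savar\'e's idea of testing a minimizer against a small displacement of itself. Here the estimate is needed for symbols of any order, with different exponents at zero and infinity, and uniformly in $L$.
\end{remark}

\section{Illustration with the OCO-2 Estimates}\label{sec:illus}

The cosine law is forgiving of small errors and severe on large ones:
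\begin{center}
\begin{tabular}{lcccccc}
\hline
$\Delta$ & 0.05 & 0.10 & 0.20 & 0.25 & 0.40 & $\ge0.50$\\
$\kappa(\Delta)$ & 0.976 & 0.905 & 0.655 & 0.500 & 0.095 & 0\\
\hline
\end{tabular}
\end{center}
For data from the Orbiting Carbon Observatory-2 (OCO-2), Ma and Bhadra (2023) report $\hat\alpha=0.381$ with $\nu=0.5$. Consider this working model in the plane. If the truth is CH with the same length scale, and both exponents are within $0.1$ of these values, then every extrapolation from a half-plane is at least $90\%$ efficient. Against any Mat\'ern model, $\Delta\ge1-0.381>1/2$. Neither model then has a positive guarantee when the other is true, although the two are asymptotically interchangeable for interpolation when their smoothness agrees. The original analysis has a nugget and finitely many sites on a sphere, so these figures describe an idealization of it.

\section{Concluding Remarks}\label{sec:conc}

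For long-range dependent CH fields with a given length scale, the worst-case loss in extrapolation from a half-space depends only on the larger of the errors in $\nu$ and $\alpha$. This gives a direct answer to how accurately the tail parameter must be known, and it identifies the best working covariance when the parameters are uncertain.

The results assume a known mean, no measurement error and nonrandom working parameters. A particular predictand may be predicted much more efficiently than the guarantee. For unequal length scales, for short-range tails and for bounded regions, we have determined when the guarantee is positive but not, in general, its value. It would be interesting to know which gaps attain equality in Theorem~\ref{thm:lip}(a).

\section*{References}
\begingroup\small\parindent=0pt\parskip=3pt

Borthagaray, J. P. and Nochetto, R. H. (2023). Besov regularity for the Dirichlet integral fractional Laplacian in Lipschitz domains. \emph{J. Funct. Anal.} 284. arXiv:2110.02801.

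Cleveland, W. S. (1971). Projection with the wrong inner product and its application to regression with correlated errors and linear filtering of time series. \emph{Ann. Math. Statist.} 42, 616--624.

Dym, H. and McKean, H. P. (1976). \emph{Gaussian Processes, Function Theory, and the Inverse Spectral Problem}. Academic Press.

Dyson, F. J. (1953). The dynamics of a disordered linear chain. \emph{Phys. Rev.} 92, 1331--1338.

Forrester, P. J. (2021). Dyson's disordered linear chain from a random matrix theory viewpoint. arXiv:2101.02339.

Gohberg, I. and Krupnik, N. (1992). \emph{One-Dimensional Linear Singular Integral Equations}, Vol. II. Birkh\"auser.

Helson, H. and Szeg\H{o}, G. (1960). A problem in prediction theory. \emph{Ann. Mat. Pura Appl.} 51, 107--138.

Hunt, R., Muckenhoupt, B. and Wheeden, R. (1973). Weighted norm inequalities for the conjugate function and Hilbert transform. \emph{Trans. Amer. Math. Soc.} 176, 227--251.

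Jerison, D. and Kenig, C. E. (1995). The inhomogeneous Dirichlet problem in Lipschitz domains. \emph{J. Funct. Anal.} 130, 161--219.

Kirchner, K. and Bolin, D. (2022). Necessary and sufficient conditions for asymptotically optimal linear prediction of random fields on compact metric spaces. \emph{Ann. Statist.} 50, 1038--1065.

Ma, P. and Bhadra, A. (2023). Beyond Mat\'ern: on a class of interpretable confluent hypergeometric covariance functions. \emph{J. Amer. Statist. Assoc.} 118, 2045--2058. arXiv:1911.05865.

Nakazi, T. and Yamamoto, T. (2003). Norms of some singular integral operators on weighted $L^2$ spaces. \emph{J. Operator Theory} 50, 311--330.

Savar\'e, G. (1998). Regularity results for elliptic equations in Lipschitz domains. \emph{J. Funct. Anal.} 152, 176--201.

Stein, E. M. and Weiss, G. (1958). Interpolation of operators with change of measures. \emph{Trans. Amer. Math. Soc.} 87, 159--172.

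Stein, M. L. (1990). Uniform asymptotic optimality of linear predictions of a random field using an incorrect second-order structure. \emph{Ann. Statist.} 18, 850--872.

Stein, M. L. (1993). A simple condition for asymptotic optimality of linear predictions of random fields. \emph{Statist. Probab. Lett.} 17, 399--404.

Stein, M. L. (1999). \emph{Interpolation of Spatial Data: Some Theory for Kriging}. Springer.

Tuo, R. and Wang, W. (2020). Kriging prediction with isotropic Mat\'ern correlations: robustness and experimental designs. \emph{J. Mach. Learn. Res.} 21. arXiv:1911.05570.

Yarger, D. and Bhadra, A. (2023). Multivariate confluent hypergeometric covariance functions with simultaneous flexibility over smoothness and tail decay. arXiv:2312.05682.

\endgroup

\clearpage
\begin{center}{\Large\bf Supplementary Material}\end{center}
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
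\renewcommand{\theequation}{S.\arabic{equation}}

Section~\ref{sec:anc} collects the lemmas. Lemmas~\ref{lem:norm}--\ref{lem:upper} serve the half-space results, and Lemmas~\ref{lem:conv}--\ref{lem:off} serve Theorem~\ref{thm:lip}. Section~\ref{sec:proofs} proves the statements of the main text.

\section{Ancillary Results}\label{sec:anc}

\begin{lemma}\label{lem:norm}
For positive spectral densities,
\[
\eff_D(f_1\mid f_0)^{-1/2}=\sup_{\psi\ne0}\frac{\|\psi-\Pi_1\psi\|_{f_0}}{\|\psi\|_{f_0}},
\]
where the supremum may be taken over $\T$ or over $L^2(f_0)\cap L^2(f_1)$.
\end{lemma}

\begin{proof}
Let $M$ be the supremum over $\T$. Since $\|\psi-\Pi_0\psi\|_{f_0}\le\|\psi\|_{f_0}$, the efficiency is at most $M^{-2}$. If $\psi'$ is a finite combination of the $e_s$ with $s\in D$, then $(I-\Pi_1)\psi'=0$, so $\|\psi-\Pi_1\psi\|_{f_0}\le M\|\psi-\psi'\|_{f_0}$. Taking the infimum over $\psi'$ gives the reverse inequality. The bound extends to $L^2(f_0+f_1)$ by the density of $\T$ and Fatou's lemma.
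\end{proof}

Write $\hat v(\omega)=\int e^{i\omega\cdot s}v(s)\,ds$. Let $H^2_+$ be the space of transforms of $L^2$ functions supported in $\HH$. Let $P_+$ be the orthogonal projection of $L^2(\R^d)$ onto $H^2_+$, and let $P_-=I-P_+$. These are the Riesz projections in $x$, with $\eta$ held fixed. For a positive weight $w$, set
\[
K(w)=\sup\{\|P_-v\|_w/\|v\|_w:\ 0\ne v\in L^2\cap L^2(w)\}.
\]
The next three lemmas adapt classical one-dimensional arguments.

\begin{lemma}\label{lem:riesz}
For positive weights, $K(1/w)=K(w)$ and $K(\sqrt{w_1w_2})^2\le K(w_1)K(w_2)$. For $f_0,f_1\in\mathcal F$, one has $\eff_\HH(f_1\mid f_0)=K(f_0/f_1)^{-2}$.
\end{lemma}

\begin{proof}
The first statement follows by duality, as $P_-$ is self-adjoint. The second is interpolation with change of measure (Stein and Weiss, 1958).

For the third, let $O(\cdot,\eta)$ be the outer function in the upper half-plane with $|O|^2=f_1$ and $O(i,\eta)>0$. Then $Oe_s\in H^2_+$ for $s\in\HH$. Suppose $v\in H^2_+$ is orthogonal to all these functions. Fourier uniqueness in $\eta$ gives $\int Oe^{ixt}\bar v\,dx=0$ for almost every $\eta$ and all rational $t\ge0$. The functions $e^{ixt}O(\cdot,\eta)$ span the Hardy space because $O(\cdot,\eta)$ is outer (Dym and McKean, 1976, Chapter 2), so $v=0$. Hence $O\,H_{f_1}(\HH)=H^2_+$, and
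\begin{equation}\label{eq:WH}
\Pi_1\psi=O^{-1}P_+(O\psi).
\end{equation}
Now put $v=O\psi$ in Lemma~\ref{lem:norm}.
\end{proof}

\begin{lemma}\label{lem:lower}
Let $w$ be radial, and positive and continuous away from the origin. Suppose $w(rx)/w(r)\to x^{2\delta}$ locally uniformly in $x>0$, either as $r\to0$ or as $r\to\infty$. Then $K(w)^{-2}\le\kappa(|\delta|)$.
\end{lemma}

\begin{proof}
We may assume $K=K(w)<\infty$ and, by symmetry, $\delta\ge0$. Take $v\in C_c(\R\setminus\{0\})$ and use the test function $v(x/r)1\{|\eta|<\epsilon\}$. Let $\epsilon\to0$, and then pass to the limit in $r$. Fatou's lemma gives
\begin{equation}\label{eq:power}
\int_\R|P_-v|^2|x|^{2\delta}dx\le K^2\int_\R|v|^2|x|^{2\delta}dx .
\end{equation}
If $\int v\ne0$, then $|P_-v(x)|\sim c/|x|$ at infinity with $c>0$. Therefore $\delta<1/2$.

By density and Fatou's lemma, \eqref{eq:power} holds on $L^2(1+|x|^{2\delta})$. Take
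\[
a(x)=(\epsilon-ix)^{-1/2-\delta}(1-i\epsilon x)^{-1}\in H^2_+,\qquad v=\bar a+\sin(\pi\delta)\,a ,
\]
so that $P_-v=\bar a$. As $\epsilon\to0$, the integral $\int|a|^2|x|^{2\delta}dx$ diverges. For fixed $M$, the contribution from outside $M\epsilon<|x|<(M\epsilon)^{-1}$ stays bounded. Inside this range $a/\bar a=e^{\pm i\pi(1/2+\delta)}+O(1/M)$, so
\[
|v|^2/|a|^2=|1+\sin(\pi\delta)e^{i\pi(1/2+\delta)}|^2+O(1/M)=\cos^2(\pi\delta)+O(1/M).
\]
Letting $\epsilon\to0$ and then $M\to\infty$ in \eqref{eq:power} yields $1\le K^2\cos^2(\pi\delta)$.
\end{proof}

\begin{lemma}\label{lem:upper}
Let $\ell$ be holomorphic on $\Omega$ and real on $(0,\infty)$, with $|\im\ell|\le\pi\delta$ for some $\delta<1/2$. Then $w(\omega)=\exp\ell(|\omega|^2)$ satisfies $K(w)\le1/\cos(\pi\delta)$.
\end{lemma}

\begin{proof}
The function $\ell(\cdot+|\eta|^2)$ satisfies the same hypotheses, so it suffices to treat $d=1$. The Poisson representation of the bounded harmonic function $\im\ell$ in the upper half-plane gives
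\[
\ell(z)=c+\int_0^\infty m(t)\Big(\frac1{1+t}-\frac1{z+t}\Big)dt,
\]
with $c$ and $m$ real and $|m|\le\delta$. Define
\[
\lambda(x)=c+2\int_0^\infty m(y^2)\Big(\frac y{1+y^2}-\frac1{y-ix}\Big)dy ,
\]
which is holomorphic off $-i[0,\infty)$. For real $x\ne0$, its real part is $\ell(x^2)$ and its imaginary part $\varphi(x)$ satisfies $|\varphi|\le\pi\delta$. Moreover $|x\lambda'(x)|\le2\delta$ on the positive imaginary axis, and $|x\lambda'(x)|\le\pi\delta$ throughout $\im x\ge0$. Integrating along that axis and then along circular arcs gives
\[
|e^{\lambda(x)}|\le\mathrm{const}\cdot\max\{|x|,1/|x|\}^{2\delta},\qquad\im x\ge0 .
\]
Let $a,b\in H^2_+$ be rational. Since $2\delta<1$, Cauchy's theorem gives $\int_\R ab\,we^{i\varphi}dx=0$. Also $|1-\cos(\pi\delta)e^{i\varphi}|\le\sin(\pi\delta)$. Hence
\[
\Big|\int ab\,w\Big|=\Big|\int ab\,w\,\{1-\cos(\pi\delta)e^{i\varphi}\}\Big|\le\sin(\pi\delta)\|a\|_w\|b\|_w .
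\]
For $v=a+\bar b$ it follows that
\[
\|v\|_w^2\ge\|a\|_w^2+\|b\|_w^2-2\sin(\pi\delta)\|a\|_w\|b\|_w\ge\cos^2(\pi\delta)\|P_-v\|_w^2 .
\]
Such $v$ are dense in $L^2(1+w)$. Indeed, if $u$ is orthogonal to every $(x-z)^{-1}$ with $z\notin\R$, then the Cauchy transform of $\bar u(1+w)$ vanishes, so $u=0$. Fatou's lemma completes the proof.
\end{proof}

For a model $f$ and $L\ge1$, define the rescaled density $g(\omega)=f(\omega/L)/f(1/L)$. From now on, constants and the symbol $\lesssim$ may depend on the models and the region, but never on $L$. By \eqref{eq:asy}, $g$ is nonincreasing, $g(1)=1$, $|rg'/g|\le2p$, and
\begin{equation}\label{eq:g}
r^{2\bar\alpha-d}\lesssim g(r)\lesssim r^{2\bar\alpha-d}\log(e/r),\qquad0<r\le1 .
\end{equation}
In particular, on $E_0=\{|\omega|<1\}$ we have $g\ge1$ and $\int_{E_0}g\lesssim1$. Since $1/g$ grows polynomially, $L^2(g)$ embeds continuously in the tempered distributions. Each $\psi\in L^2(g)$ is thus $\hat\mu$ for a tempered distribution $\mu$, whose support we call the \emph{spatial support} of $\psi$. Let $B_t$ be the closed ball of radius $t$ about the origin.

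\begin{lemma}\label{lem:conv}
Let $k$ be a Schwartz function. Let $a,b$ be positive radial weights that agree on $r\ge1$, with $a(1)=1$ and $|ra'/a|\le N$ there. Suppose $\int_{E_0}(a+1/b)\le N$. Then $\|k*\psi\|_a\le c\|\psi\|_b$, where $c$ depends only on $k$ and $N$.
\end{lemma}

\begin{proof}
We must bound the operator on $L^2$ with kernel $k(\omega-\xi)\{a(\omega)/b(\xi)\}^{1/2}$. For $\omega,\xi\notin E_0$,
\begin{equation}\label{eq:tame}
\frac{a(\omega)}{a(\xi)}\le\Big(1+\frac{|\omega-\xi|}{\min\{|\omega|,|\xi|\}}\Big)^N .
\end{equation}
This part of the kernel is therefore dominated by an integrable function of $\omega-\xi$. The remaining part is square integrable, because $a$ and $1/b$ are integrable on $E_0$ and are at most $r^N$ outside it.
\end{proof}

\begin{lemma}\label{lem:flow}
Let $D$ be a gap or window design. There are $t_0\in(0,1]$ and a smooth compactly supported vector field whose flow $\Phi_t$ satisfies
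\begin{equation}\label{eq:flow}
\Phi_t(D+B_t)+B_t\subset D,\qquad0\le t\le t_0 .
\end{equation}
The operators $T_t\hat\mu=\widehat{(\Phi_t)_*\mu}$ are strongly continuous on $L^2(g)$, with $\|T_t\|\le e^{ct}$ for $t\ge0$. If $\psi$ vanishes for $|\omega|\ge r$, where $r\ge1$, then $\|T_t\psi-\psi\|_g\lesssim tr\|\psi\|_g$ for $0\le t\le1$.
\end{lemma}

\begin{proof}
By the Lipschitz property, $\partial D$ is covered by finitely many open balls $U_j$, with vectors $v_j$ and numbers $c_j>0$ such that $s+t(v_j+B_{c_j})\subset D$ for $s\in D\cap U_j$ and $0\le t\le c_j$. Choose nonnegative $\chi_j\in C_c^\infty(U_j)$ with $\sum c_j\chi_j\ge3$ near $\partial D$, and put $V=\sum\chi_jv_j$. Applying the inclusions in succession gives $s+tV(s)+B_{3t}\subset D$ for small $t$ and all $s\in D$ near $\partial D$. For the other $s\in D$ this inclusion is immediate. The flow of $V$ satisfies $\Phi_t(s+y)=s+y+tV(s)+O(t^2)$ uniformly in $s$ and $|y|\le t$, which proves \eqref{eq:flow}.

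On Schwartz functions, the generator of $T_t$ is $\mathcal G\psi(\omega)=i\omega\cdot(k*\psi)(\omega)$, where $k=(2\pi)^{-d}\hat V$. Transfer it to $L^2$ by the isometry $\psi\mapsto\sqrt g\,\psi$. Then $\mathcal G+\mathcal G^*$ has kernel
\[
i\,k(\omega-\xi)\cdot(\varrho\,\omega-\varrho^{-1}\xi),\qquad\varrho=\{g(\omega)/g(\xi)\}^{1/2}.
\]
For $\omega,\xi\notin E_0$, inequality \eqref{eq:tame} with $N=2p$ gives
\[
|\varrho\,\omega-\varrho^{-1}\xi|\le|\omega-\xi|+|\omega||\varrho-1|+|\xi||\varrho^{-1}-1|\lesssim(1+|\omega-\xi|)^{N+2}.
\]
The rest of the kernel has bounded $L^2$ norm, as in Lemma~\ref{lem:conv}. Thus $|\operatorname{Re}\langle\mathcal G\psi,\psi\rangle_g|\lesssim\|\psi\|_g^2$, and Gronwall's inequality gives $\|T_t\|\le e^{ct}$. Both this bound and strong continuity extend from Schwartz functions to $L^2(g)$ by density.

Finally, let $\psi\in C_c^\infty(\{|\omega|<r\})$. Writing $\omega=(\omega-\xi)+\xi$ in $\mathcal G$ and using Lemma~\ref{lem:conv} with $a=b=g$ gives $\|\mathcal G\psi\|_g\lesssim r\|\psi\|_g$. The last claim follows from $T_t\psi-\psi=\int_0^tT_u\mathcal G\psi\,du$ and density.
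\end{proof}

\begin{lemma}\label{lem:supp}
Let $f$ be a model and $D$ a closed set. Every element of $H_f(D)$ has spatial support in $D$. If $D$ is $\HH$, a gap design or a window design, then every $\psi\in L^2(f)$ with spatial support in $D$ belongs to $H_f(D)$.
\end{lemma}

\begin{proof}
The first claim follows from the embedding in the tempered distributions. For the second, take $\chi\in C_c^\infty$ equal to one near the origin. The operators $\hat\mu\mapsto\widehat{\chi(\cdot/L)\mu}$ are uniformly bounded on $L^2(f)$, by rescaling and Lemma~\ref{lem:conv} with $a=b=g$. As $L\to\infty$ they converge to the identity on $\T$, and hence strongly. We may therefore assume that the spatial support of $\psi$ is compact. Applying $T_t$ with small $t$, or a small translation if $D=\HH$, we may also assume that it lies in the interior of $D$. Mollification then approximates $\psi$ by integrals $\int u(s)e_s\,ds$ with $u$ smooth and compactly supported in $D$. These belong to $H_f(D)$.
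\end{proof}

The last lemma limits how much kriging can move variance between frequency bands. Let $E_j=\{2^{j-1}\le|\omega|<2^j\}$ for $j\ge1$.

\begin{lemma}\label{lem:off}
Let $D$ be a gap or window design, and let $P$ be the orthogonal projection of $L^2(g)$ onto $H_g(D)$. Then $\|1_{E_j}P1_{E_k}\|\lesssim2^{-|j-k|/2}$ for all $j,k\ge0$.
\end{lemma}

\begin{proof}
All norms are in $L^2(g)$. Let $\|\psi\|=1$, with $\psi=0$ for $|\omega|\ge r$, where $r\ge1$. For $|y|\le t\le t_0$, let $P_y$ and $P^t$ be the projections onto $H_g(D+y)$ and $H_g(D+B_t)$. Since $T_te_s=e_{\Phi_t(s)}$, the inclusion \eqref{eq:flow} shows that $T_tP^t\psi\in H_g(D+y)$. By Lemma~\ref{lem:flow},
\[
\|\psi-P_y\psi\|\le\|\psi-T_t\psi\|+\|T_t(\psi-P^t\psi)\|\le\|\psi-P^t\psi\|+c\,tr .
\]
The range of $P_y$ is contained in that of $P^t$, so
\[
\|P^t\psi-P_y\psi\|^2=\|\psi-P_y\psi\|^2-\|\psi-P^t\psi\|^2\lesssim tr .
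\]
Using this for $y$ and for $0$ gives $\|P_y\psi-P\psi\|^2\lesssim tr$. Now $e_yP\psi=P_y(e_y\psi)$ and $\|(e_y-1)\psi\|^2\le2tr$. Therefore $\|(e_y-1)P\psi\|^2\lesssim tr$.

For $R\ge1$, take $t=t_0/R$ and average over $y\in B_t$. The average of $|e_y(\omega)-1|^2$ is bounded below on $|\omega|\ge R$, uniformly in $R$. Hence $\int_{|\omega|\ge R}|P\psi|^2g\lesssim r/R$. This proves the claim for $j>k$. The case $j<k$ follows by self-adjointness, and the case $j=k$ is trivial.
\end{proof}

\section{Technical Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:arg}}

\begin{proof}
First let $z>0$, and write $F=F_{\nu,\alpha}$. For independent $G_p$ and $G_q$,
\[
z^pF(z)=\E(1+G_q/z)^{-p}=\E\exp(-G_pG_q/z)=\E(1+G_p/z)^{-q}.
\]
Let $(X,Y)$ have density proportional to $x^{q-1}y^{p-1}e^{-z(x+y+xy)}$ on $(0,\infty)^2$. Differentiating the first expectation in $p$ and the last in $q$ gives
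\[
\partial_p\log(z^pF)=-a(z),\qquad\partial_q\log(z^pF)=-b(z),
\]
where $a(z)=\E\log(1+X)$ and $b(z)=\E\log(1+Y)$. Since $\partial_\nu=\partial_p+\partial_q$ and $\partial_\alpha=\partial_q$,
\begin{equation}\label{eq:der}
\partial_\nu\log F=-\log z-a-b,\qquad\partial_\alpha\log F=-b .
\end{equation}

We continue $a$ and $b$ to $\Omega$ through a recursion. Take independent variables $G_q^{(n)},G_p^{(n)}$, $n\ge0$. Set $X_0=Y_0=0$ and
\begin{equation}\label{eq:rec}
X_{n+1}=\frac{G_q^{(n)}}{z(1+Y_n)},\qquad Y_{n+1}=\frac{G_p^{(n)}}{z(1+X_n)} .
\end{equation}
Put $a_n(z)=\E\log(1+X_n)$ and $b_n(z)=\E\log(1+Y_n)$.

For $z>0$, the conditional law of $X$ given $Y$ is that of $G_q/\{z(1+Y)\}$, and symmetrically for $Y$. Run \eqref{eq:rec} with the same gamma variables from an independent copy of $(X,Y)$. The resulting $X_n'$ and $Y_n'$ have the marginal laws of $X$ and $Y$ for every $n$. The map $u\mapsto\log(1+ce^{-u})$ has Lipschitz constant $c/(1+c)$ on $[0,\infty)$. Hence
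\[
\epsilon_n=\E\Big|\log\frac{1+X_n}{1+X_n'}\Big|+\E\Big|\log\frac{1+Y_n}{1+Y_n'}\Big|
\quad\text{satisfies}\quad
\epsilon_{n+1}\le\max\Big\{\E\frac{G_p}{z+G_p},\ \E\frac{G_q}{z+G_q}\Big\}\,\epsilon_n .
\]
The maximum is less than one and $\epsilon_0<\infty$. Thus $a_n\to a$ and $b_n\to b$ on $(0,\infty)$.

Now let $\vartheta=\arg z\in[0,\pi)$, and let $\Sigma$ be the closed convex cone $\{-\vartheta\le\arg\le0\}$. If $Y_n\in\Sigma$, then $1+Y_n\in\Sigma$ and $|1+Y_n|\ge\cos(\vartheta/2)$. Also $\arg X_{n+1}=-\vartheta-\arg(1+Y_n)$, so $X_{n+1}\in\Sigma$. By symmetry and induction, all $X_n$ and $Y_n$ lie in $\Sigma$. Since $\arg(1+X_{n+1})\ge\arg X_{n+1}$, we obtain
\begin{equation}\label{eq:angles}
\arg(1+X_{n+1})\le0,\qquad\arg(1+Y_n)\le0,\qquad\arg(1+X_{n+1})+\arg(1+Y_n)\ge-\vartheta .
\end{equation}
Furthermore,
\[
|\log(1+X_{n+1})|\le\pi+|\log\cos(\vartheta/2)|+\frac{G_q^{(n)}}{|z|\cos(\vartheta/2)},
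\]
and likewise for $Y_{n+1}$. The lower half-plane is handled by conjugation. So $a_n$ and $b_n$ are holomorphic on $\Omega$, and are bounded uniformly in $n$ and locally uniformly in $(z,p,q)$. By Vitali's theorem they converge on $\Omega$ to holomorphic extensions of $a$ and $b$.

Taking expectations and limits in \eqref{eq:angles} gives $\im a\le0$, $\im b\le0$ and $\vartheta+\im a+\im b\ge0$. By \eqref{eq:der}, the left side of \eqref{eq:key} equals
\[
(\vartheta+\im a+\im b)-\im b=\vartheta+\im a\le\vartheta .
\]
Finally, integrate \eqref{eq:der} along the segment from $(\nu_1,\alpha_1)$ to $(\nu_0,\alpha_0)$. The locally uniform bounds show that the integral is holomorphic on $\Omega$. It equals $\ell$ on $(0,\infty)$, and \eqref{eq:key} bounds its imaginary part as claimed.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cos}}

\begin{proof}
Put $w=f_0/f_1$. By Lemma~\ref{lem:riesz}, the efficiency equals $K(w)^{-2}$ and is symmetric in the two models.

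For (c), the common length scale gives $w(\omega)=c\exp\ell(c'|\omega|^2)$, with $c,c'>0$ and $\ell$ as in Theorem~\ref{thm:arg}. If both parameter errors are below $1/2$, Lemma~\ref{lem:upper} applies. Otherwise there is nothing to prove.

For (b), the relations \eqref{eq:asy} show that Lemma~\ref{lem:lower} applies at infinity with $\delta=\nu_1-\nu_0$, and at zero with $\delta=\bar\alpha_0-\bar\alpha_1$. Hence the efficiency is at most $\kappa(\Delta)$, which vanishes for $\Delta\ge1/2$. If $\Delta<1/2$, fix $\delta\in(\Delta,1/2)$. By \eqref{eq:asy},
\begin{equation}\label{eq:ratio}
w(r)/w(r')\lesssim\max\{r/r',r'/r\}^{2\delta},\qquad r,r'>0 .
\end{equation}
It follows that $w(x,\eta)/w(x',\eta)\lesssim|x/x'|^{2\delta}+|x'/x|^{2\delta}$, uniformly in $\eta$. As $2\delta<1$, the quantity $|I|^{-2}\int_Iw\,dx\int_Iw^{-1}dx$ is bounded over all intervals $I$ and all $\eta$. This is the $A_2$ condition, and the norm of the Riesz projection on a weighted $L^2$ space is bounded in terms of the $A_2$ constant (Hunt, Muckenhoupt and Wheeden, 1973). Integration over $\eta$ gives $K(w)<\infty$.

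Under the hypotheses of (a), the bounds in (b) and (c) coincide.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax}}

\begin{proof}
The midpoint model is within $\rho/2$ of every $\theta\in\Theta$ in the maximum norm. By Theorem~\ref{thm:cos}(a), it guarantees $\kappa(\rho/2)$. Conversely, let $f_1\in\mathcal F$ have efficiency at least $c>0$ for every $\theta$. For $\theta,\theta'\in\Theta$, Lemma~\ref{lem:riesz} gives
\[
K\big(\sqrt{f_\theta/f_{\theta'}}\big)^2\le K(f_\theta/f_1)\,K(f_1/f_{\theta'})\le1/c .
\]
The square root halves the exponents at zero and infinity. Lemma~\ref{lem:lower} therefore yields $c\le\kappa(|\theta-\theta'|_\infty/2)$. Now let $|\theta-\theta'|_\infty\to\rho$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:block}}

\begin{proof}
The hypothesis forces $d\ge2$. Rescale space by $L$. Up to constants that cancel, the predictand becomes $\psi=\int_Ae_s\,ds\in L^2\cap L^\infty$, and $f_j$ becomes its rescaled version $g_j$. Put $m_j=d/2-\bar\alpha_j$, so that $m_1-m_0\ge1/2$ and $g_j\to|\omega|^{-2m_j}$ pointwise. By \eqref{eq:g} and monotonicity, $|\psi|^2g_j$ has an integrable majorant independent of $L$. So $\|\psi\|_{g_0}$ is bounded, and it suffices to show that $\|\Pi_1\psi\|_{g_0}\to\infty$.

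Let $O_L$ be the outer factor of $g_1$. Since $|\log g_1|\lesssim|\log|\omega||$, the function $\log g_1(\cdot,\eta)$ converges in $L^2(dx/(1+x^2))$ for each $\eta$. So does its harmonic conjugate. Hence $O_L\to O=(|\eta|-ix)^{-m_1}$ locally in measure, and $O_L\psi\to O\psi$ in $L^2$ by dominated convergence. By \eqref{eq:WH} and Fatou's lemma,
\[
\liminf_{L\to\infty}\|\Pi_1\psi\|_{g_0}^2\ge\int|P_+(O\psi)|^2\,|\omega|^{2(m_1-m_0)}d\omega .
\]
For $\eta\ne0$ we have $P_+(O\psi)=\int_0^\infty e^{ixt}v_\eta(t)\,dt$, where, with $s=(s_1,s')$,
\[
v_\eta(t)=\frac1{\Gamma(m_1)}\int_A(t-s_1)^{m_1-1}e^{-|\eta|(t-s_1)+i\eta\cdot s'}ds .
\]
On $A$, the coordinate $s_1$ is negative and bounded away from zero. So $v_\eta$ is smooth on $[0,\infty)$ and decays exponentially with its derivatives, and $v_\eta(0)\ne0$ for small $\eta$. Integration by parts gives $|P_+(O\psi)|\sim|v_\eta(0)|/|x|$ as $|x|\to\infty$. Because $2(m_1-m_0)\ge1$, the integral above is infinite.
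\end{proof}

\subsection{Proof of Theorem~\ref{thm:lip}}

\begin{proof}
\emph{Part (a).} By Rademacher's theorem, $D$ has a tangent half-space at some boundary point. By stationarity and isotropy, we may take the point to be the origin and the half-space to be $\HH$. For any $L_n\to\infty$, the sets $D_n=L_nD$ then have the two properties in Remark~\ref{rem:finite}.

Let $\Pi^n$ and $\Pi$ denote kriging under $f_1$ from $D_n$ and from $\HH$. Fix $\psi\in\T$, and let $\psi_*$ be a weak limit point of $\Pi^n\psi$ in $L^2(f_1)$. Its spatial support lies in $\HH$, so $\psi_*\in H_{f_1}(\HH)$ by Lemma~\ref{lem:supp}. For $s\in\HH$, choose $s_n\in D_n$ with $s_n\to s$. Then $e_{s_n}\to e_s$ in norm, so $\psi-\psi_*$ is orthogonal to $e_s$. Thus $\Pi^n\psi\to\Pi\psi$ weakly.

The functional $\|\cdot\|_{f_0}$ on $L^2(f_1)$ is convex, and lower semicontinuous by Fatou's lemma. It is therefore weakly lower semicontinuous, and
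\[
\|\psi-\Pi\psi\|_{f_0}\le\liminf_n\|\psi-\Pi^n\psi\|_{f_0}.
\]
Lemma~\ref{lem:norm} now gives (a).

\medskip\noindent\emph{Necessity in (b) and (c).} The condition $\Delta<1/2$ is necessary by (a) and Theorem~\ref{thm:cos}(b). Next, suppose that a window $D$, of any size, has positive efficiency. Then $\|\Pi_1\psi\|_{f_0}\lesssim\|\psi\|_{f_0}$ by Lemma~\ref{lem:norm}. Take a nonzero smooth $u\ge0$ supported in $D$, so that $\hat u\in H_{f_1}(D)$. The function $s\mapsto\langle e_s,\hat u\rangle_{f_1}$ is smooth, and agrees on $D$ with some real $v\in C_c^\infty$. Hence
\[
\langle\psi',\hat u\rangle_{f_1}=(2\pi)^{-d}\int\psi'\,\overline{\hat v}\,d\omega
\]
for $\psi'=e_s$ with $s\in D$, and by continuity for all $\psi'\in H_{f_1}(D)$. Since $\int|\hat v|^2/f_0<\infty$, we get
\[
|\langle\psi,\hat u\rangle_{f_1}|=|\langle\Pi_1\psi,\hat u\rangle_{f_1}|\lesssim\|\Pi_1\psi\|_{f_0}\lesssim\|\psi\|_{f_0},\qquad\psi\in L^2(f_0+f_1).
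\]
By duality, $\int|\hat u|^2f_1^2/f_0<\infty$. As $\hat u(0)>0$, the function $f_1^2/f_0$ is integrable near the origin. If $\alpha_1\le\bar\alpha_0/2$, then \eqref{eq:asy} gives $f_1^2/f_0\gtrsim r^{-d}/\log(1/r)$ there, which is not integrable. Thus $\alpha_1>\bar\alpha_0/2$.

\medskip\noindent\emph{Sufficiency in (b) and (c).} Rescaling gives $\eff_{LD}(f_1\mid f_0)=\eff_D(g_1\mid g_0)$. Let $P$ be the orthogonal projection of $L^2(g_1)$ onto $H_{g_1}(D)$, and let $Q=I-P$. By Lemma~\ref{lem:norm}, it suffices to bound $P$ or $Q$ in the norm $\|\cdot\|_{g_0}$, uniformly in $L$.

Define $\tilde g=g_1$ on $E_0$ and $\tilde g=g_0$ elsewhere. Fix $\delta\in(\Delta,1/2)$ and put $w_j=g_0(2^j)/g_1(2^j)$. By \eqref{eq:ratio}, $\tilde g/g_1$ is uniformly comparable to $w_j$ on $E_j$, and $w_j/w_k\lesssim2^{2\delta|j-k|}$. Lemma~\ref{lem:off} gives
\[
\|1_{E_j}P\psi\|_{\tilde g}\lesssim\sum_{k\ge0}2^{-(1/2-\delta)|j-k|}\|1_{E_k}\psi\|_{\tilde g}.
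\]
By Young's inequality, $P$ and $Q$ are uniformly bounded in the norm $\|\cdot\|_{\tilde g}$.

It remains to change the weight on $E_0$. Take a real $\chi\in C_c^\infty$ equal to one near $\overline U$, and put $k=(2\pi)^{-d}\hat\chi$. The operator $S\psi=k*\psi$ satisfies $Se_s=\chi(s)e_s$. It is bounded on $L^2(g_1)$, with adjoint $S^*\psi=g_1^{-1}\{k*(g_1\psi)\}$. Lemma~\ref{lem:conv} gives the following bounds, uniformly in $L$.
\begin{enumerate}
\item[(i)] $S$ is bounded from $L^2(g_0)$ to $L^2(\tilde g)$ and from $L^2(\tilde g)$ to $L^2(g_0)$. On $E_0$, both weights are at least one and have bounded integrals.
\item[(ii)] $S^*$ is bounded from $L^2(\tilde g)$ to $L^2(g_0)$. Take $a=g_0/g_1^2$ and $b=\tilde g/g_1^2$. On $E_0$ we have $a\le g_0$ and $1/b=g_1$.
\item[(iii)] If $\alpha_1>\bar\alpha_0/2$, then $S^*$ is bounded from $L^2(g_0)$ to $L^2(\tilde g)$. Exchange the two weights in (ii). On $E_0$ we then have $a\le1$ and $1/b=g_1^2/g_0$. The latter has bounded integral by \eqref{eq:g}, since $2\bar\alpha_1>\bar\alpha_0$.
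\end{enumerate}

For a gap design, $(I-S)e_s\in H_{g_1}(D)$ for every $s\in\R^d$. Hence $Q=QS$, and taking adjoints gives $Q=S^*QS$. By (i) and (ii), $Q$ is uniformly bounded in the norm $\|\cdot\|_{g_0}$.

For a window design, $Se_s=e_s$ for $s\in D$. Hence $P=SP$, and taking adjoints gives $P=SPS^*$. By (i) and (iii), $P$ is uniformly bounded in the norm $\|\cdot\|_{g_0}$.
\end{proof}

\end{document}
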